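# Sharp bounds for $(\epsilon,\gamma)$-similarity learning under domain and landmark shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A good similarity function yields an accurate linear classifier once the data are represented by their similarities to random landmarks. Dhouib and Redko showed that goodness transfers between domains, at an additive cost $d_1(\mathcal R_1,\mathcal R_2)/\gamma$ when the landmark distribution changes. In this paper, we prove that $n$ reweighted target landmarks reach every hinge loss $\eta$ satisfying
$$\epsilon+\epsilon'+\frac{\eta}{\gamma}\,D_{\log(1/\eta)/n}(\mathcal R_1,\mathcal R_2)\le\eta .$$
Here $\epsilon'$ is their data shift term, and $D_t$ decreases, as $t\to0$, to the mass of $\mathcal R_1$ that is singular to $\mathcal R_2$. Both the shift and the sampling of landmarks therefore act multiplicatively on the loss. For every pair of landmark distributions with $\mathcal R_2$ atomless, we give a lower bound that matches the limiting loss exactly and the sampling term up to a universal constant. When the $\chi^2$ divergence between them is finite, we also find the exact worst-case loss in the small margin limit.

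## 1 Introduction

Many classifiers label a point by comparing it with a few reference points, called landmarks. Balcan, Blum and Srebro [1] explained when this succeeds. If most points are on average closer to landmarks of their own class, by a margin $\gamma$, then similarities to a random sample of landmarks admit a linear separator with small hinge loss.

In domain adaptation, both the data and the available landmarks may change between training and deployment. Dhouib and Redko [2] bounded the effect of each change. When the source dominates the target, their data shift term is multiplied by the square root of the source error. Their landmark term, however, is additive. It does not vanish with the source error, and it makes the bound vacuous once the landmark distributions are at $L^1$ distance $\gamma$. Sampling the landmarks adds a further term, of order $1/(\gamma\sqrt n)$.

In this paper, we replace these two terms by a single one that is proportional to the loss itself. We do so by letting the separator weight the target landmarks, as the separator of [1] already does. We show that an additive term is unavoidable without weights. The resulting bound remains informative at $L^1$ distances arbitrarily close to the maximum. For a clipped separator, it also has no worst margin term.

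Section 2 recalls the known guarantees. Section 3 states the new bound and relates it to earlier work. Section 4 establishes its optimality, Section 5 works through an example, and Section 6 concludes. Proofs are in the Supplementary material.

## 2 Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be a Borel set with a labeling $y:\mathcal X\to\{-1,1\}$ common to all domains. We write $y,y',y_i'$ for the labels of $x,x',x_i'$. A similarity is a measurable function $K:\mathcal X^2\to[-1,1]$. Throughout, $0<\gamma<1$ and $l_\gamma(v)=(1-v/\gamma)_+$.

**Definition 1** ([2]). *Let $g_{\mathcal R}(x)=\mathbb E_{x'\sim\mathcal R}[y'K(x,x')]$. The similarity $K$ is $(\epsilon,\gamma)$-good for $(\mathcal P,\mathcal R)$ if $\mathbb E_{\mathcal P}\,l_\gamma(yg_{\mathcal R}(x))\le\epsilon$.*

We use the same definition for any positive margin. Given landmarks $x_1',\dots,x_n'$, we set
$$f_\beta(x)=\sum_{i=1}^n\beta_iK(x,x_i'),\qquad \mathcal L_{\mathcal P}(f)=\mathbb E_{\mathcal P}(1-yf(x))_+ .$$
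Goodness is useful because of the following result.

**Theorem 1** ([1], as stated in [2]). *Let $K$ be $(\epsilon,\gamma)$-good for $(\mathcal P,\mathcal R)$, where $\mathcal R$ is $\mathcal P$ conditioned on a possibly randomized event of probability at least $\tau$. Let $0<\delta<\gamma\epsilon_1/4$, and draw $\frac2\tau\log(\frac2\delta)\big(1+\frac{16}{(\epsilon_1\gamma)^2}\big)$ landmarks from $\mathcal P$. With probability at least $1-\delta$, some $\beta$ satisfies $\mathcal L_{\mathcal P}(f_\beta)\le\epsilon+\epsilon_1$.*

Now let $\mathcal S,\mathcal T$ be the source and target data distributions, and let $\mathcal R_1,\mathcal R_2$ be their landmark distributions. Write $u(x)=yg_{\mathcal R_1}(x)$. Let $\mu$ dominate $\mathcal S$ and $\mathcal T$, with $\mu=\mathcal S$ if $\mathcal T\ll\mathcal S$. The worst margin term is $M=\sup_{\operatorname{supp}\mu}l_\gamma(u)$, and the two data divergences are
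$$d_{1+,\gamma}=\mathbb E_\mu\Big[\big(\tfrac{d\mathcal T}{d\mu}-\tfrac{d\mathcal S}{d\mu}\big)_+\mathbb 1_{u<\gamma}\Big],\qquad d_{\chi^2_+,\gamma}=\mathbb E_{\mathcal S}\Big[\big(\tfrac{d\mathcal T}{d\mathcal S}-1\big)_+^2\,\mathbb 1_{u<\gamma}\Big].$$
We let $\epsilon'$ denote either of
$$\epsilon'=d_{1+,\gamma}M,\qquad\qquad \epsilon'=\sqrt{d_{\chi^2_+,\gamma}\,M\,\epsilon}\quad(\text{if }\mathcal T\ll\mathcal S).\tag{1}$$
These quantities are computed with $\mathcal R_1$, as the proof in [2] requires.

**Theorem 2** ([2, Lemma 1 and Theorem 2]). *If $K$ is $(\epsilon,\gamma)$-good for $(\mathcal S,\mathcal R_1)$, then it is $(\epsilon+\epsilon',\gamma)$-good for $(\mathcal T,\mathcal R_1)$ and $\big(\epsilon+\epsilon'+\frac1\gamma d_1(\mathcal R_1,\mathcal R_2),\gamma\big)$-good for $(\mathcal T,\mathcal R_2)$. Here $d_1\in[0,2]$ is the $L^1$ distance.*

## 3 Good similarities with reweighted target landmarks

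In this section, we introduce the quantity that replaces $d_1$ and use it to transfer goodness.

### 3.1 Problem setup

We draw $x_1',\dots,x_n'$ independently from $\mathcal R_2$. Write the Lebesgue decomposition as $\mathcal R_1=w\mathcal R_2+\mathcal R_1^\perp$. The singular part has mass $s$ and is carried by an $\mathcal R_2$-null set $\mathcal X_0$. We use the notation
$$V=\mathbb E_{\mathcal R_2}w^2\in[0,\infty],\qquad \bar\epsilon=\epsilon+\epsilon',\qquad \epsilon_s=\frac{\gamma\,\bar\epsilon}{\gamma-s}\quad(\text{if }s<\gamma).$$

**Definition 2.** *For $t>0$, let*
$$D_t=D_t(\mathcal R_1,\mathcal R_2)=\sup\Big\{\mathbb E_{\mathcal R_1}b\ :\ b:\mathcal X\to[0,1],\ \ \mathbb E_{\mathcal R_2}\sqrt{1-b^2}\ge e^{-t}\Big\}.$$

Thus $D_t$ is the largest margin that a signal can produce on source landmarks while remaining faint on target landmarks. It is nondecreasing in $t$.

**Lemma 1.** *Assume $s<1$.*

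*(a) We have $D_t>s$. The supremum is attained by some $b$ with $b=1$ on $\mathcal X_0$ and $\mathbb E_{\mathcal R_2}b^2\le2t$.*

*(b) If $D_t<1$, then some $\lambda>0$ satisfies $\mathbb E_{\mathcal R_2}\sqrt{1+\lambda^2w^2}=e^{-t}+\lambda(D_t-s)$.*

*(c) We have $D_t\to s$ as $t\to0$, and $D_t\le\min\big\{\tfrac12d_1(\mathcal R_1,\mathcal R_2)+\sqrt{2t},\ s+\sqrt{2Vt}\big\}$.*

*(d) For $0<c\le1$, we have $D_{ct}-s\ge c(D_t-s)$.*

### 3.2 From source goodness to target goodness

Our main result needs no moment assumption on $w$ and no domination between the landmark distributions.

**Theorem 3.** *Let $K$ be $(\epsilon,\gamma)$-good for $(\mathcal S,\mathcal R_1)$. Let $n\ge1$, $\eta\in(0,1)$, $\delta\in(0,1]$ and $D=D_{\log(1/(\eta\delta))/n}$. Assume that*
$$\epsilon+\epsilon'+\frac\eta\gamma\,D\le\eta.\tag{2}$$
*There is a function $\rho\ge0$, depending only on $\mathcal R_1,\mathcal R_2,n,\gamma,\eta,\delta$, such that the coefficients $\beta_i=y_i'\rho(x_i')$ have the following properties.*

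*(a) The loss $\mathcal L_{\mathcal T}(f_\beta)$ is at most $\eta$ in expectation, and also with probability at least $1-\delta$.*

*(b) With probability at least $1-2\delta$, $K$ is $(\eta,\hat\gamma)$-good for $(\mathcal T,\hat{\mathcal R})$. Here $\hat{\mathcal R}$ gives mass $|\beta_i|/\|\beta\|_1$ to $x_i'$, and $\hat\gamma=1/\|\beta\|_1>(\gamma-D)/(1+D)$.*

*(c) Suppose that $s<\gamma$ and $\eta\delta\le1/e$, and clip $f_\beta$ to $[-1,1]$. Then (a) remains true when $M$ is replaced in (1) and (2) by $M_0=2(1-s/\gamma)\le2$.*

Condition (2) has the form of Theorem 2, with $\eta D$ in place of $d_1$. The sampling error is already included in $D$. Part (c) removes the need to estimate $M$, which can be as large as $1+1/\gamma$.

**Corollary 1.** *Let $K$ be $(\epsilon,\gamma)$-good for $(\mathcal S,\mathcal R_1)$, and put $\mathcal L^*_n=\inf_\beta\mathcal L_{\mathcal T}(f_\beta)$.*

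*(i) With probability at least $1-\delta$,*
$$\mathcal L_n^*\le\epsilon+\epsilon'+\frac{d_1(\mathcal R_1,\mathcal R_2)}{2\gamma}+\frac1\gamma\sqrt{\frac{2\log(e/\delta)}n}.$$

*(ii) If $s<\gamma$, then $\limsup_n\mathbb E\mathcal L_n^*\le\epsilon_s$, whatever the value of $d_1(\mathcal R_1,\mathcal R_2)$.*

*(iii) Suppose $s=0$, $\epsilon_1>0$ and $\eta=\epsilon+\epsilon'+\epsilon_1<1$. Then $\mathcal L_n^*\le\eta$, in expectation and with probability at least $1-\delta$, whenever*
$$n\ge\frac{2V\eta^2}{\gamma^2\epsilon_1^2}\log\frac1{\eta\delta}.$$

Part (i) discards the factor $\eta$ in (2), and still improves on Theorem 2 followed by the sampling step of Theorem 1. Part (iii) is also an improvement without any domain shift. In the setting of Theorem 1 we have $V\le1/\tau$, so the dependence $\log(1/\delta)/\epsilon_1^2$ becomes $\eta^2\log(1/(\eta\delta))/\epsilon_1^2$.

Like Theorem 1, Theorem 3 asserts that a separator exists. A standard argument shows that one can be learned without knowing $w$ or the labels of the landmarks.

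**Corollary 2.** *In the setting of Theorem 3, assume only that $\epsilon+\eta D/\gamma\le\eta$ and $D<\gamma$, and suppose $\mathcal T\ll\mathcal S$. Let $B\ge2/(\gamma-D)$. Let $\hat\beta$ minimize the hinge loss on $m$ independent labeled source points over $\|\beta\|_1\le B$. With probability at least $1-4\delta$, the clipped $f_{\hat\beta}$ has target loss at most $\eta_m+\sqrt{2\chi^2(\mathcal T\|\mathcal S)\,\eta_m}$, where*
$$\eta_m=\eta+2B\sqrt{\frac{2\log(2n)}m}+2(1+B)\sqrt{\frac{2\log(2/\delta)}m}.$$

### 3.3 Comparison with earlier results

Most adaptation bounds add a divergence to the source error; see the survey [3]. Multiplicative bounds appear in [2, 4, 5, 6], where the multiplicative term concerns the data distribution. Theorem 3 obtains this behavior for a change in the landmarks, which alters the representation itself. Parts (a) and (b) use only that $K$ is $(\bar\epsilon,\gamma)$-good for $(\mathcal T,\mathcal R_1)$, so any sharper bound on the data shift can be substituted for (1).

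Sampling arguments for Lipschitz losses [1, 8, 9] give an additive error of order $1/(\gamma\sqrt n)$. For the fraction of margin violations, logarithmically many landmarks are known to suffice when $w$ is bounded and half of the margin is given up [1, 7]. Theorem 3 describes the whole trade-off for the hinge loss, with arbitrary $w$.

The cost of estimating one integral by importance sampling is studied in [10, 11, 12]. The closest result is that of Ma et al. [11], who determine the minimax squared error up to constants for each pair of distributions on a finite set. Such estimation bounds do not imply our lower bounds, which apply to separators chosen with full knowledge of $K$, $\mathcal T$ and the landmarks.

Several of our tools are borrowed. The quantity $D_t$ is a Hellinger modulus in the sense of Donoho and Liu [13]. Our weights are log-likelihood ratios of a hardest pair of hypotheses, following the Le Cam–Birgé approach as developed by Juditsky and Nemirovski [14]. A related logarithmic damping of importance weights is used in [15]. The block decomposition in the proof of Theorem 4 follows an idea of Montgomery-Smith [16]. Our contributions are the transfer inequality (2) and its converses below.

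## 4 Analysis of the landmark term

We now ask whether the last term in (2) can be reduced. We fix any pair $(\mathcal R_1,\mathcal R_2)$ with $\mathcal R_2$ atomless, and define
$$W_n(\bar\epsilon,\gamma)=\sup\ \mathbb E\inf_\beta\mathcal L_{\mathcal T}(f_\beta).$$
The supremum is over all labelings and all $K,\mathcal S,\mathcal T$ such that $K$ is $(\epsilon,\gamma)$-good for $(\mathcal S,\mathcal R_1)$ and $\epsilon+\epsilon'\le\bar\epsilon$. This is the best possible guarantee under the hypothesis of Theorem 2.

### 4.1 A lower bound for every pair of landmark distributions

We begin with three elementary obstructions.

**Proposition 1.** *(a) Some $K$ that is $(0,\gamma)$-good for $(\mathcal S,\mathcal R_1)$ satisfies $\mathbb E_{\mathcal S}\,l_\gamma(yg_{\mathcal R_2})=(1-\gamma)\,d_1(\mathcal R_1,\mathcal R_2)/(2\gamma)$.*

*(b) If $s\ge\gamma$, there is an instance with $\epsilon=\epsilon'=0$ on which every function of $(K(x,x_i'))_{i\le n}$ has target hinge loss at least $1$, almost surely.*

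*(c) Let $s<\gamma$, $\epsilon>0$, $\epsilon'\ge0$ and $\epsilon_s\le1$. There is an instance with these parameters and $M=M_0$ on which every such function has target hinge loss at least $\epsilon_s$, almost surely.*

Reweighting is therefore necessary, and $s<\gamma$ is the exact condition for transfer. The limit given by Theorem 3(c) is optimal even among nonlinear predictors. The next result treats finite $n$.

**Theorem 4.** *Let $s<\gamma\le\frac12$ and $M_0\le M\le1+(1-2s)/\gamma$. Let $\epsilon>0$ and $\epsilon'\ge0$, or $\epsilon=\epsilon'=0$. Suppose that $\eta>0$, $\epsilon_s\le\eta\le\frac1{16}$ and*
$$\eta\le\epsilon+\epsilon'+\frac\eta\gamma\Big(s+\frac{D_{\log(1/\eta)/n}-s}{150}\Big).\tag{3}$$
*Then there are distributions $\mathcal T\ll\mathcal S$ and a symmetric $K$ such that:*

- *$K$ is $(\epsilon,\gamma)$-good for $(\mathcal S,\mathcal R_1)$, with worst margin term at most $M$;*
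- *both expressions in (1) equal $\epsilon'$;*
- *$\mathbb E\inf_\beta\mathcal L_{\mathcal T}(f_\beta)\ge\eta$.*

Condition (3) is the reverse of (2) at $\delta=1$, except for the constant dividing $D-s$. Solving the two conditions gives an explicit two-sided bound.

**Corollary 3.** *Let $s<\gamma\le\frac12$ and $0<\epsilon_s\le\frac1{17}$. If $h=(D_{\log(1/\epsilon_s)/n}-s)/(\gamma-s)<1$, then*
$$\Big(1+\frac h{150}\Big)\epsilon_s\ \le\ W_n(\bar\epsilon,\gamma)\ \le\ \frac{\epsilon_s}{1-h}.$$

For $h\le\frac12$, the excess $W_n-\epsilon_s$ is thus of order $h\epsilon_s$. The constants are universal, and no logarithmic factor is lost.

### 4.2 The exact loss for small margins

When $\chi^2(\mathcal R_1\|\mathcal R_2)$ is finite, the gap in the constant can be closed asymptotically. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $U=\varphi\circ\Phi^{-1}$ be the Gaussian isoperimetric function.

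**Theorem 5.** *Assume $s=0$ and $V<\infty$, and fix $\bar\epsilon\in[0,1)$. If $\gamma\to0$ and $\gamma\sqrt{n/V}\to\theta\in(0,\infty)$, then $W_n(\bar\epsilon,\gamma)$ converges to the unique $\eta\in(\bar\epsilon,1)$ such that*
$$\eta=\bar\epsilon+U(\eta)/\theta.\tag{4}$$

Since $W_n$ is nonincreasing in $n$, the least number of landmarks that guarantees an expected loss $\bar\epsilon+\epsilon_1<1$ is
$$(1+o(1))\,\frac{\big(1+\chi^2(\mathcal R_1\|\mathcal R_2)\big)\,U(\bar\epsilon+\epsilon_1)^2}{\gamma^2\epsilon_1^2}\qquad(\gamma\to0).\tag{5}$$
We have $U(\eta)^2\sim2\eta^2\log(1/\eta)$ as $\eta\to0$. Hence the constant $2$ in Corollary 1(iii) cannot be lowered for any such pair, and neither can the coefficient of $D$ in (2).

## 5 A worked example

Let $\mathcal R_1$ and $\mathcal R_2$ be Gaussian with identity covariance and means at distance $1$. Then $d_1=4\Phi(\frac12)-2\approx0.77$, $s=0$ and $V=e$. Take $\gamma=0.1$ and $\epsilon+\epsilon'=0.01$, and ask for an expected target loss of $0.02$.

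| Argument | Number of landmarks |
|---|---|
| Theorem 2 | no guarantee: the bound exceeds $7.6$ |
| Weights $w$, with the Lipschitz bound $\sqrt{V/n}/\gamma$ on the excess loss | about $2.7\cdot10^6$ |
| Corollary 1(iii), with $\delta=1$ | $8508$ |
| Leading term of (5), an asymptotic value | about $6400$ |

Importance weighting alone removes the bias. The further gain, a factor of more than $300$ here, comes from the multiplicative form of (2).

## 6 Conclusions and open directions

We showed that, after reweighting, a change of landmarks multiplies the hinge loss of a good similarity instead of adding to it. The limiting factor is exactly $\gamma/(\gamma-s)$, and $D_t$ governs the rate at which it is approached.

Two questions remain. Outside the regime of Theorem 5, the sampling term is determined only up to a universal constant. Also, Corollary 2 uses a generic bound for the labeled sample, and we do not claim that its dependence on $m$ is optimal.

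## References

[1] M.-F. Balcan, A. Blum, N. Srebro. Improved guarantees for learning via similarity functions. COLT, 2008.

[2] S. Dhouib, I. Redko. Revisiting $(\epsilon,\gamma,\tau)$-similarity learning for domain adaptation. NeurIPS, 2018.

[3] I. Redko, E. Morvant, A. Habrard, M. Sebban, Y. Bennani. A survey on domain adaptation theory: learning bounds and theoretical guarantees. arXiv:2004.11829.

[4] Y. Mansour, M. Mohri, A. Rostamizadeh. Multiple source adaptation and the Rényi divergence. UAI, 2009.

[5] P. Germain, A. Habrard, F. Laviolette, E. Morvant. A new PAC-Bayesian perspective on domain adaptation. ICML, 2016.

[6] R. Siry, R. Webster, L. Simon, J. Rabin. On the theoretical equivalence of several trade-off curves assessing statistical proximity. arXiv:2006.11809.

[7] R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. Ann. Statist., 1998.

[8] A. Rahimi, B. Recht. Weighted sums of random kitchen sinks. NIPS, 2008.

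[9] P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.

[10] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. Ann. Appl. Probab., 2018.

[11] C. Ma, B. Zhu, J. Jiao, M. Wainwright. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.

[12] A. Block, A. Shetty. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535.

[13] D. Donoho, R. Liu. Geometrizing rates of convergence, II. Ann. Statist., 1991.

[14] A. Juditsky, A. Nemirovski. Nonparametric estimation by convex programming. Ann. Statist., 2009.

[15] O. Sakhi, I. Aouali, P. Alquier, N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. arXiv:2405.14335.

[16] S. Montgomery-Smith. The distribution of Rademacher sums. Proc. Amer. Math. Soc., 1990.

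[17] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

---

# Supplementary material

We call $z_x(x')=yy'K(x,x')\in[-1,1]$ the *profile* of $x$. Its margin is $u(x)=\mathbb E_{\mathcal R_1}z_x$.

## A Proofs from Section 3

### Proof of Lemma 1

Expectations without a subscript are under $\mathcal R_2$. By Jensen's inequality, every feasible $b$ satisfies
$$\mathbb Eb^2\le1-\big(\mathbb E\sqrt{1-b^2}\big)^2\le1-e^{-2t}\le2t.$$

*(a) and (b).* If $e^{-t}\le\mathcal R_2(w=0)$, the indicator of $\mathcal X_0\cup\{w>0\}$ is feasible and $D_t=1$.

Otherwise, by continuity, some $\lambda>0$ satisfies $\mathbb E(1+\lambda^2w^2)^{-1/2}=e^{-t}$. For every feasible $b$, the Cauchy–Schwarz inequality in $\mathbb R^2$ gives
$$e^{-t}+\lambda(\mathbb E_{\mathcal R_1}b-s)\le\mathbb E\big[\sqrt{1-b^2}+\lambda wb\big]\le\mathbb E\sqrt{1+\lambda^2w^2}.$$
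Both steps are equalities for the feasible function equal to $1$ on $\mathcal X_0$ and to $\lambda w/\sqrt{1+\lambda^2w^2}$ elsewhere. This proves attainment and (b). It also gives
$$\lambda(D_t-s)\ge1-e^{-t}>0.\tag{6}$$

*(c).* For $C\in(0,\infty]$, split $w=(w-C)_++\min(w,C)$. The Cauchy–Schwarz inequality yields
$$D_t\le s+\mathbb E(w-C)_++\sqrt{2t\,\mathbb E\min(w,C)^2}.$$
Letting $t\to0$ and then $C\to\infty$ gives the limit. The choices $C=1$ and $C=\infty$ give the two bounds, since $s+\mathbb E(w-1)_+=d_1/2$.

*(d).* Replace the maximizer $b$ by $cb$ outside $\mathcal X_0$. By concavity, $\mathbb E\sqrt{1-c^2b^2}\ge ce^{-t}+1-c\ge e^{-ct}$. The new function is therefore feasible for $ct$, and its $\mathcal R_1$-mean is $s+c(D_t-s)$. ∎

### Proof of Theorem 3

Put $t=\log(1/(\eta\delta))/n$. Condition (2) is equivalent to
$$\gamma\bar\epsilon\le\eta(\gamma-D).\tag{7}$$
In particular $D\le\gamma<1$, so Lemma 1(b) provides $\lambda$. Define
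$$a=\operatorname{arsinh}(\lambda w),\qquad N=n\lambda e^t,\qquad\kappa=\gamma-D+\frac1N,\qquad\rho=\frac a{N\kappa}.$$
Then $yf_\beta(x)=F(x)/\kappa$, where $F(x)=N^{-1}\sum_ia(x_i')z_x(x_i')$.

*An exponential moment.* For $z\in[-1,1]$, convexity gives
$$e^{-az}\le\cosh a-z\sinh a=\sqrt{1+\lambda^2w^2}-\lambda wz.$$
Since $\mathbb E_{\mathcal R_2}[wz_x]\ge u(x)-s$, it follows that
$$\mathbb E_{\mathcal R_2}e^{-az_x}\le e^{-t}-\lambda(u(x)-D)\le e^{-t}\exp\big(-\lambda e^t(u(x)-D)\big).$$
Set $\xi=u-D-F$. By independence of the landmarks, $\mathbb Ee^{N\xi(x)}\le e^{-nt}=\eta\delta$ for every $x$. By Fubini's theorem, $\Xi=\mathbb E_{x\sim\mathcal T}\,e^{N\xi(x)}$ satisfies $\mathbb E\,\Xi\le\eta\delta$.

*(a).* We have $\kappa-F=(\gamma-u)+(1+N\xi)/N$. Using $1+v\le e^v$, we get
$$(1-yf_\beta)_+\le\frac{\gamma\,l_\gamma(u)+e^{N\xi}/N}{\kappa}.\tag{8}$$
The first assertion of Theorem 2 gives $\mathbb E_{\mathcal T}l_\gamma(u)\le\bar\epsilon$. Integrating (8) and using (7),
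$$\mathcal L_{\mathcal T}(f_\beta)\le\frac{\eta(\gamma-D)+\Xi/N}{\kappa}=\eta+\frac{\Xi-\eta}{N\kappa}.$$
The last term has nonpositive mean. By Markov's inequality, it is positive with probability at most $\delta$.

*(b).* Since $e^a=\sqrt{1+\lambda^2w^2}+\lambda w$,
$$\mathbb E_{\mathcal R_2}e^a\le e^{-t}+\lambda(1+D)\le e^{-t}\exp\big(\lambda e^t(1+D)\big).$$
By Markov's inequality, $\kappa\|\beta\|_1=N^{-1}\sum_ia(x_i')$ exceeds $1+D$ with probability at most $\eta\delta$. Outside this event and the failure event of (a), the loss is below $1$, so $\beta\ne0$. Moreover, $f_\beta=g_{\hat{\mathcal R}}/\hat\gamma$ and $\hat\gamma\ge\kappa/(1+D)$. This proves (b).

*(c).* Now $nt\ge1$, so (6) gives $N(D-s)\ge n(e^t-1)\ge1$. Hence $\kappa\le\gamma-s$. The clipped predictor has pointwise loss $\min\{2,(1-yf_\beta)_+\}$. As $2\kappa\le\gamma M_0$, this loss satisfies (8) with $l_\gamma(u)$ replaced by $\ell=\min\{M_0,l_\gamma(u)\}$.

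The function $\ell$ vanishes where $u\ge\gamma$, is at most $M_0$, and has source mean at most $\epsilon$. As in [2],
$$\mathbb E_{\mathcal T}\ell-\mathbb E_{\mathcal S}\ell\le\mathbb E_\mu\Big[\big(\tfrac{d\mathcal T}{d\mu}-\tfrac{d\mathcal S}{d\mu}\big)_+\mathbb 1_{u<\gamma}\,\ell\Big].$$
The right side is at most $d_{1+,\gamma}M_0$. If $\mathcal T\ll\mathcal S$, it is also at most $(d_{\chi_+^2,\gamma}\mathbb E_{\mathcal S}\ell^2)^{1/2}\le(d_{\chi_+^2,\gamma}M_0\epsilon)^{1/2}$. The proof of (a) now applies to $\ell$. ∎

### Proof of Corollary 1

For (i), let $\eta$ be the stated bound. If $\eta\ge1$, take $\beta=0$. Otherwise, Lemma 1(c) and $\eta^2\log(1/\eta)\le1$ give
$$\eta D\le\frac{d_1}2+\sqrt{\frac{2\log(e/\delta)}n},$$
so (2) holds.

For (ii), every $\eta\in(\epsilon_s,1)$ satisfies (2) with $\delta=1$ for large $n$, because $D\to s$. For (iii), the bound $D_t\le\sqrt{2Vt}$ gives $\eta D/\gamma\le\epsilon_1$. ∎

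### Proof of Corollary 2

Apply Theorem 3(b) with $\mathcal T=\mathcal S$. With probability at least $1-2\delta$, some $\beta^\circ$ with $\|\beta^\circ\|_1\le B$ has source loss at most $\eta$.

Condition on the landmarks. The features lie in $[-1,1]^n$, and the loss is $1$-Lipschitz and at most $1+B$ on the ball. By [17, Theorem 26.15], with probability at least $1-\delta$, the source loss exceeds the empirical loss by at most
$$2B\sqrt{2\log(2n)/m}+(1+B)\sqrt{2\log(2/\delta)/m}$$
uniformly on the ball. By Hoeffding's inequality, with probability at least $1-\delta$, the empirical loss of $\beta^\circ$ is at most $\eta+(1+B)\sqrt{\log(1/\delta)/(2m)}$.

On these events, $\mathcal L_{\mathcal S}(f_{\hat\beta})\le\eta_m$. The clipped loss $\ell$ lies in $[0,2]$, so the Cauchy–Schwarz inequality gives $\mathbb E_{\mathcal T}\ell\le\mathbb E_{\mathcal S}\ell+\sqrt{2\chi^2(\mathcal T\|\mathcal S)\,\mathbb E_{\mathcal S}\ell}$. ∎

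## B Proofs from Section 4

Any finite list of profiles with prescribed labels comes from a symmetric similarity. Indeed, $\mathcal X$ is uncountable, so we can attach the profiles to distinct points of a finite set $Q$ that is null for $\mathcal R_1+\mathcal R_2$. Set $K(x,x')=K(x',x)=yy'z_x(x')$ for $x\in Q$ and $x'\notin Q$, and set $K=0$ otherwise. We therefore describe an instance by its profiles and their masses.

When treating linear separators, we absorb $y_i'$ into $\beta_i$, so that $yf_\beta(x)=\sum_i\beta_iz_x(x_i')$.

Suppose one profile has loss $l_\gamma(u)=M$, source mass $p>0$ and target mass $q\ge p$. Suppose all other profiles have margin at least $\gamma$. Then $d_{1+,\gamma}=q-p$ and $d_{\chi^2_+,\gamma}=(q-p)^2/p$. For both expressions in (1), we obtain
$$\epsilon=pM,\qquad\epsilon+\epsilon'=qM.\tag{9}$$

We also need profiles that have an exact margin but look random on the sample.

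**Lemma 2.** *Let $b:\mathcal X\to[-1,1]$ take finitely many rational values, and let $\delta>0$. There is a finite family of functions $\zeta_\omega:\mathcal X\to\{-1,1\}$ with the following properties.*

1. *For every $\omega$, $\mathbb E_{\mathcal R_2}[w\zeta_\omega]=\mathbb E_{\mathcal R_2}[wb]$.*
2. *With probability at least $1-\delta$ over the landmarks, a uniform $\omega$ makes $\zeta_\omega(x_1'),\dots,\zeta_\omega(x_n')$ independent, with means $b(x_i')$.*

*Proof.* Partition $\mathcal X$ into cells $C_1,\dots,C_L$ of $\mathcal R_2$-mass at most $\delta/n^2$ on which $b$ is constant. Write $(1+b)/2=k_j/k$ on $C_j$, with a common denominator $k$. The measure $w\mathcal R_2$ is atomless, so $C_j$ splits into pieces $C_{j,0},\dots,C_{j,k-1}$ of equal $w\mathcal R_2$-mass.

For $\omega\in\{0,\dots,k-1\}^L$, let $\zeta_\omega=1$ on $C_{j,l}$ if $(l+\omega_j)\bmod k<k_j$, and let $\zeta_\omega=-1$ otherwise. The first property holds cell by cell. The second holds whenever the landmarks fall in distinct cells, which has probability at least $1-\delta$. ∎

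### Proof of Proposition 1

*(a).* Choose $\sigma:\mathcal X\to\{-1,1\}$ with $\mathbb E_{\mathcal R_1}\sigma-\mathbb E_{\mathcal R_2}\sigma=d_1$. Use the single profile $z=\gamma+\frac{1-\gamma}2(\sigma-\mathbb E_{\mathcal R_1}\sigma)$, which lies in $[-1,1]$. Its mean is $\gamma$ under $\mathcal R_1$ and $\gamma-(1-\gamma)d_1/2$ under $\mathcal R_2$.

*(b).* Let $\mathcal S=\mathcal T$ be uniform on two points with opposite labels and the same profile $(\gamma/s)\mathbb 1_{\mathcal X_0}$. Both have margin $\gamma$, and both feature vectors vanish almost surely.

*(c).* Let $z^\pm$ equal $1$ on $\mathcal X_0$ and $\pm(\gamma-s)/(1-s)$ elsewhere. Their losses are $0$ and $M_0$. Give $z^-$ source mass $\epsilon/M_0$ and target mass $q=\bar\epsilon/M_0=\epsilon_s/2$, as in (9). Give the remaining mass to $z^+$, and split each mass equally between the two labels.

Almost surely, only two feature vectors occur. Each carries target mass $(1-q)/2$ with one label and $q/2$ with the other. Since $(1-v)_++(1+v)_+\ge2$ and $q\le\frac12$, every predictor has loss at least $2q=\epsilon_s$. ∎

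### Proof of Theorem 4

*Parameters.* Let $D=D_{\log(1/\eta)/n}$, and let $b$ be the maximizer from Lemma 1(a). Thus $\mathbb E_{\mathcal R_2}[wb]=D-s$. Put
$$c=\frac{\gamma-s}{1-s}\le\frac12,\qquad k=\frac{\gamma M}{\gamma-s},\qquad q=\frac{\bar\epsilon}M=\frac{\epsilon_s}k.$$
The range of $M$ ensures that $k\ge2$ and $(k-1)c\le1$. Define
$$v=q(k-1)+2(\eta-\epsilon_s),\qquad\alpha=\frac{2(\eta-\epsilon_s)}v\in[0,1],\qquad r=\frac{\alpha(\gamma-s)}{D-s}.$$
Since $\epsilon_s/2\le q(k-1)\le\epsilon_s$, we have $\eta/2\le v\le2\eta$. Condition (3) says that $\eta-\epsilon_s\le\eta(D-s)/(150(\gamma-s))$. Hence
$$v(1-\alpha)=q(k-1),\qquad r\le\frac4{150}<\frac1{4\sqrt{87}}.\tag{10}$$

*The instance.* Take $(\zeta_\omega)$ from Lemma 2, with mean function $0$ and failure probability $\frac14$. All profiles equal $1$ on $\mathcal X_0$. Elsewhere, they are as follows.

| Type | Profile outside $\mathcal X_0$ | Target mass | Margin |
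|---|---|---|---|
| bad | $-(k-1)c$ | $q$ | $\gamma(1-M)$ |
| plain | $c$ | $(1-q)/2$ | $\gamma$ |
| noisy | $(1-\alpha)c+rb+\zeta_\omega/4$ | $(1-q)/2$, uniform in $\omega$ | $\gamma$ |

All values lie in $[-1,1]$. The noisy margin is $s+(1-\alpha)(\gamma-s)+r(D-s)=\gamma$.

The source is the same mixture with $p=\epsilon/M$ in place of $q$. By (9), the instance has the required $\epsilon$ and $\epsilon'$. If $\epsilon=\epsilon'=0$, the bad type is absent.

*A bound valid for every sample.* Fix $\beta$ and put $A=c\sum_i\beta_i$. We have $(1-q)/2\ge\frac14\ge q(k-1)$. The bad and plain types therefore give, almost surely,
$$\mathcal L_{\mathcal T}(f_\beta)\ge q\big(1+(k-1)A\big)+q(k-1)(1-A)=\epsilon_s.\tag{11}$$

*A better bound for half of the samples.* Write $b_i=b(x_i')$. Lemma 1(a) gives $\mathbb E\sum_ib_i^2\le2\log(1/\eta)$. By Markov's inequality and Lemma 2, the following both hold with probability at least $\frac12$:

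- $\sum_ib_i^2\le8\log(1/\eta)$;
- the signs $\sigma_i=\zeta_\omega(x_i')$ are independent and uniform.

Fix such a sample, and let $J=\lfloor\log_2(1/(8\eta))\rfloor\ge1$. Then $\sum_ib_i^2\le8(J+4)\log2\le28J$. Distribute the indices among blocks $I_1,\dots,I_J$, always adding the next index to a block with the smallest current sum of $b_i^2$. As $b_i\le1$, each block ends with sum at most $29$.

Set $Y_j=\sum_{i\in I_j}\beta_i\sigma_i$ and $\psi=\prod_j(1-\operatorname{sign}Y_j)$, with $\operatorname{sign}0=0$. The $Y_j$ are independent and symmetric, so
$$0\le\psi\le2^J,\qquad\mathbb E_\omega\psi=1,\qquad\mathbb E_\omega[\psi Y_j]=-\mathbb E_\omega|Y_j|\le-\|\beta_{I_j}\|_2/\sqrt3.$$
The last step uses Hölder's inequality and $\mathbb EY_j^4\le3(\mathbb EY_j^2)^2$.

On a noisy point, $yf_\beta$ equals $F_\omega=(1-\alpha)A+r\sum_i\beta_ib_i+\frac14\sum_jY_j$. The Cauchy–Schwarz inequality on each block and (10) give
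$$\mathbb E_\omega[\psi F_\omega]\le(1-\alpha)A+\Big(r\sqrt{29}-\frac1{4\sqrt3}\Big)\sum_j\|\beta_{I_j}\|_2\le(1-\alpha)A.$$
Also $v\psi\le2\eta\,2^J\le\frac14\le(1-q)/2$. Using the bad and noisy types, and (10) again,
$$\mathcal L_{\mathcal T}(f_\beta)\ge q\big(1+(k-1)A\big)+v\,\mathbb E_\omega[\psi(1-F_\omega)]\ge q+v=\epsilon_s+2(\eta-\epsilon_s).$$
This holds for all $\beta$ on an event of probability at least $\frac12$. Together with (11), it gives $\mathbb E\inf_\beta\mathcal L_{\mathcal T}(f_\beta)\ge\eta$. ∎

### Proof of Corollary 3

For the upper bound, let $\eta=\epsilon_s/(1-h)$, which we may assume is below $1$. Monotonicity gives $D_{\log(1/\eta)/n}\le s+h(\gamma-s)$, so (2) holds with $\delta=1$.

For the lower bound, let $\eta=(1+h/150)\epsilon_s\le\frac1{16}$. The function $v\log(1/v)$ increases on $(0,1/e)$, so Lemma 1(d) gives
$$\eta\big(D_{\log(1/\eta)/n}-s\big)\ge\frac{\eta\log(1/\eta)}{\log(1/\epsilon_s)}\,h(\gamma-s)\ge\epsilon_sh(\gamma-s)=150(\eta-\epsilon_s)(\gamma-s).$$
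This is (3). ∎

### Proof of Theorem 5

*The limiting problem.* The function $U$ is strictly concave, vanishes at $0$ and $1$, and satisfies $U(\eta)/\eta\to\infty$ as $\eta\to0$. Hence $U(\eta)/(\eta-\bar\epsilon)$ decreases continuously and strictly from $\infty$ to $0$ on $(\bar\epsilon,1)$. So (4) has a unique solution $\eta(\theta)$, which is continuous in $\theta$.

For a standard normal $Z$, we claim that
$$\eta(\theta)=\min_{c\ge0}\Big\{c\bar\epsilon+\mathbb E\big(1-c-cZ/\theta\big)_+\Big\}.\tag{12}$$
Let $\eta=\eta(\theta)$ and $z_0=\Phi^{-1}(\eta)$. Restricting to the event $\{Z<z_0\}$ shows that the expectation is at least
$$(1-c)\eta+cU(\eta)/\theta=\eta-c\bar\epsilon.$$
Equality holds for $c=\theta/(\theta+z_0)$, provided $\theta+z_0>0$. This is clear if $z_0\ge0$. If $z_0<0$, it follows from $\varphi(z_0)/\theta\le\Phi(z_0)<\varphi(z_0)/|z_0|$. This proves (12).

*Upper bound.* Take the optimal $c$ in (12), and let $\beta_i=c\,w(x_i')/(\gamma n)$. Put
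$$Y_x=n^{-1/2}\sum_i\big(w(x_i')z_x(x_i')-u(x)\big).$$
Then
$$(1-yf_\beta(x))_+\le c\,l_\gamma(u(x))+\Big(1-c-\frac{cY_x}{\gamma\sqrt n}\Big)_+ .$$
For every profile, the summands of $Y_x$ are centered, have variance at most $V$, and are dominated by $w+1\in L^2(\mathcal R_2)$.

Consider any sequence of profiles, and pass to a subsequence along which the variance tends to some $\sigma^2\le V$. The common envelope gives Lindeberg's condition, so $Y_x$ converges in law to $\sigma Z$. If $\sigma=0$, the convergence is in $L^2$. Second moments are bounded, so the expectation of the last term converges to
$$\mathbb E\Big(1-c-\frac{c\,\sigma Z}{\theta\sqrt V}\Big)_+\le\mathbb E(1-c-cZ/\theta)_+.$$
The sequence was arbitrary, so this bound holds up to an $o(1)$ term that is uniform over profiles. Integrating over $\mathcal T$ and using (12) gives $\limsup W_n\le\eta(\theta)$.

*Lower bound: the instance.* Fix $M>1$ and a simple function $\tilde w\ge0$ with $\mathbb E_{\mathcal R_2}[w\tilde w]=1$. Let it take the values $\tilde w_1,\dots,\tilde w_k$ on sets of $\mathcal R_2$-masses $\pi_j>0$. Put $\tilde\theta=\theta\,(V\,\mathbb E_{\mathcal R_2}\tilde w^2)^{1/2}$. By approximating $w/V$ in $L^2$, we can make $\tilde\theta$ arbitrarily close to $\theta$.

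Choose a rational-valued $b$, constant on the level sets of $\tilde w$, with $\gamma\tilde w\le b\le\gamma\tilde w+1/n$. Take $\mathcal S=\mathcal T$ as follows.

- The profile $-(M-1)\gamma\tilde w$ has mass $q=\bar\epsilon/M$. Its loss is $M$.
- The remaining mass is uniform on the profiles given by Lemma 2 for $b$, with failure probability $1/n$. Their margins are at least $\gamma$.

For small $\gamma$, all these functions lie in $[-1,1]$, and $K$ is $(\bar\epsilon,\gamma)$-good.

*Lower bound: passage to the limit.* Let $n_j$ be the number of landmarks in the $j$-th level set. Along an infinite sequence of landmarks, $n_j/n\to\pi_j$ almost surely.

On the event of Lemma 2, the loss is convex in $\beta$ and invariant under permutations within each level set. Its infimum may therefore be taken over coefficients equal to $v_j/\sqrt{n_j}$ on the $j$-th set. Call the resulting convex function $\Lambda_n(v)$, for $v\in\mathbb R^k$. It depends on the sample only through the counts $n_j$, and we define it by the same formula off that event.

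By the central limit theorem and bounded second moments, $\Lambda_n$ almost surely converges pointwise to
$$\Lambda(v)=q\big(1+(M-1)\langle v,\nu\rangle\big)_++(1-q)\,\mathbb E\big(1-\langle v,\nu+G\rangle\big)_+ .$$
Here $G$ is standard normal in $\mathbb R^k$ and $\nu_j=\theta\sqrt{V\pi_j}\,\tilde w_j$, so that $\|\nu\|_2=\tilde\theta$.

The function $\Lambda$ is coercive, because $\nu+G$ has full support. Pointwise convergence of finite convex functions is locally uniform. With convexity and coercivity, this gives $\inf\Lambda_n\to\inf\Lambda$. These infima lie in $[0,1]$, so bounded convergence yields $\liminf W_n\ge\inf\Lambda$.

*Lower bound: evaluation.* Put $c=\langle v,\nu\rangle$. If $c<0$, Jensen's inequality gives $\Lambda(v)\ge1-q\ge1-1/M$. If $c\ge0$, then $\|v\|_2\ge c/\tilde\theta$, and (12) gives
$$\Lambda(v)\ge\Big(1-\frac1M\Big)\Big(c\bar\epsilon+\mathbb E\big(1-c-cZ/\tilde\theta\big)_+\Big)\ge\Big(1-\frac1M\Big)\eta(\tilde\theta).$$
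Letting $M\to\infty$ and $\tilde\theta\to\theta$ proves $\liminf W_n\ge\eta(\theta)$. ∎
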